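\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\QP}{\mathsf{QP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\agr}{agr}

\title{Purity Alone Makes Budgeted Outlier Explanation Hard:\\
Almost-Polynomial Quasi-NP-Hardness of Minimum $k$-Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

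\begin{document}
\maketitle

\begin{abstract}
\noindent
A coverage-based explanation is a set of tags that covers a required fraction of
the outliers and few normal instances. We study the case in which every outlier
has exactly one tag and every tag has exactly one outlier. Only the purity
objective then remains, and the problem is Minimum $k$-Union. We prove that, for
every $\epsilon>0$, it has no polynomial-time approximation within
$2^{\log^{1-\epsilon}N}$ on instances of size $N$, unless NP has
quasi-polynomial-time algorithms. To our knowledge, earlier inapproximability
results for Minimum $k$-Union, even for constant factors, assumed at least that
NP has no subexponential-time algorithms, or rested on average-case or expansion
conjectures. The same factor, under the same assumption, follows for Densest
$k$-Subhypergraph and Maximum Balanced Biclique. The reduction is deterministic.
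\end{abstract}

\section{Introduction}

Outlier explanation starts from data that is already divided into outliers and
normal instances, and asks what sets the outliers apart. Wu, Akoglu and
Davidson~\cite{WAD} formulate it as the selection of a few semantic tags. In
their budgeted cross coverage minimization problem (BCCM), the user fixes the
number of tags and the fraction of outliers that may be ignored. The goal is
\emph{purity}: the tags should cover as few normal instances as possible. Their
greedy algorithm for BCCM comes with no guarantee.

\textbf{Coverage versus Purity.}
BCCM contains two difficulties. One is to choose among the tags that compete to
cover an outlier. The other is to find tags whose mistakes fall on the same
normal instances. The lower bounds in~\cite{WAD} all depend on the first. It is
therefore natural to hope that good guarantees return once that choice has been
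made, for example by a local explainer that attaches one rule to each outlier.
We call an instance \emph{one-to-one} if every outlier has exactly one tag and
every tag has exactly one outlier. On these instances BCCM asks for $k$ sets with
the smallest union. This is the Minimum $k$-Union problem.

Minimum $k$-Union is believed to be very hard to approximate, but the evidence
has been much weaker than for covering problems. The usual reductions create one
set for each satisfying assignment of each local constraint. A covering
requirement forces a solution to address every constraint. A cardinality
requirement does not, so a solution can take all the assignments of a few
constraints instead.

\textbf{Method of Reduction.}
We build set systems in which no such concentration helps. Each set has at most
$r$ elements. If the source formula is unsatisfiable, every $\beta$ fraction of
the elements contains at most a $32\beta^r$ fraction of the sets, down to a
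prescribed value of $\beta$. A random subset already achieves about $\beta^r$. If
the formula is satisfiable, some subset beats $\beta^r$ by a factor that we are
free to choose. The elements of a set are obtained from $r$ independent points of
a random low-degree manifold over a very large field. Independence turns the
number of contained sets into a sum of $r$-th powers of Fourier coefficients,
which we can bound up to a constant factor.

The contributions are as follows. Here $N$ is the number of sets plus the number
of elements.
\begin{itemize}
\item Unless NP has quasi-polynomial-time algorithms, Minimum $k$-Union cannot be
approximated in polynomial time within $2^{\log^{1-\epsilon}N}$. The same holds
for one-to-one BCCM with any fixed positive fraction of ignored outliers.
\item Unless NP has subexponential-time algorithms, the factor becomes
$N^{1/(\log\log N)^{16}}$. A factor of this form was known under the stronger
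Exponential Time Hypothesis.
\item Both bounds hold for Densest $k$-Subhypergraph, and the first holds for
Maximum Balanced Biclique.
\end{itemize}

\section{Related Work}

General instances of BCCM contain Red-Blue Set Cover, which is NP-hard to
approximate within $2^{\log^{1-\epsilon}N}$~\cite{CDKM,DS}. Those instances have
many tags per outlier. Minimum $k$-Union reduces to Red-Blue Set
Cover~\cite{CMV}, but we know of no reduction in the other direction.

For Minimum $k$-Union with $d$ sets, Chlamt\'a\v{c}, Dinitz and
Makarychev~\cite{CDM} give an $O(d^{1/4+\epsilon})$-approximation. It is optimal
under their average-case Dense versus Random conjecture. In the worst case, Khot
and Saket~\cite{KS} rule out every constant factor unless NP has
subexponential-time algorithms. Manurangsi~\cite{Man} proves hardness
$N^{1/(\log\log N)^{c}}$ for Densest $k$-Subgraph under the Exponential Time
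Hypothesis, and a bound of that form carries over to Minimum $k$-Union. For
Maximum Balanced Biclique, polynomial factors are ruled out if NP has no
randomized subexponential-time algorithms~\cite{Khot}, or under the Small Set
Expansion Hypothesis~\cite{Man2}. Our factor for that problem is smaller, but it
needs only that NP has no quasi-polynomial-time algorithms.

The closest work in technique is Khot's quasi-random PCP~\cite{Khot}. We take
its overall plan: start from a homogeneous algebraic problem, apply a low-degree
test over a large field, encode the values by the Hadamard code, and use Fourier
analysis. That PCP makes a constant number of queries and has subexponential
size. Ours makes polylogarithmically many queries, and in exchange it has
quasi-polynomial size and a large gap. The use of a subspace of matrices with no
member of rank one follows work on the minimum distance of codes~\cite{AK,BGLR}.
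The partial sums in Section~\ref{sec:checks} are those of the sum-check
protocol~\cite{LFKN}. The only deep result that we use is the plane-versus-point
test~\cite{RS,MR}.

\section{Problem Definition and Formulation}

\subsection{Notations}
\begin{itemize}
\item $\mN$, $\mO$ and $\mT$ are the normal instances, the outliers and the tags.
Their sizes are $n$, $o$ and $d$, and $N=n+d$. Different tags may cover the same
normal instances.
\item For $T\subseteq\mN$, $\dens(T)=|T|/n$. A tag is \emph{inside} $T$ if all the
normal instances that it covers lie in $T$. The fraction of tags inside $T$ is
$\val(T)$.
\item $\QP=\bigcup_c\mathsf{DTIME}(2^{\log^c\nu})$ and
$\SUBEXP=\bigcap_{\epsilon>0}\mathsf{DTIME}(2^{\nu^\epsilon})$, where $\nu$ is the
input length. Logarithms are to base 2.
\item $\Phi$ is an instance of Monotone 1-in-3 SAT, which is
NP-complete~\cite{Sch}. Each clause has three distinct variables, and exactly one
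of them must be true. We let $\mu\ge2$ be the least integer such that $2^\mu$
exceeds both the number of variables and the number of clauses.
\end{itemize}

\subsection{One-to-One Instances}

Given $\theta$ and $\rho$, BCCM asks for at most $\theta$ tags that leave at most
$\rho o$ outliers uncovered and cover the fewest normal instances. The weighted
variant WCCM of~\cite{WAD} minimizes the number of covered normal instances plus
$\lambda$ times the number of uncovered outliers.

On a one-to-one instance $o=d$. If BCCM is feasible, it is Minimum $k$-Union with
$k=o-\lfloor\rho o\rfloor$: choose $k$ tags that together cover the fewest normal
instances. Densest $k$-Subhypergraph is the converse problem of maximizing
$\val(T)$ for a given $|T|$. The following standard facts show where hardness can
lie.

\begin{proposition}\label{prop:easy}
On one-to-one instances, WCCM is solvable in polynomial time. For feasible BCCM
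and $\xi>0$, one can find in polynomial time at most $\theta$ tags that ignore at
most $(1+\xi)\rho o$ outliers and cover at most $1+1/\xi$ times the optimal number
of normal instances.
\end{proposition}
\begin{proof}
WCCM is a minimum cut problem. Join a source to each tag with capacity $\lambda$,
each tag to its normal instances with infinite capacity, and each normal instance
to a sink with capacity 1.

For BCCM, minimize $\sum_i u_i$ over $u_i,y_j\in[0,1]$, subject to
$\sum_j(1-y_j)\le\rho o$ and to $u_i\ge y_j$ whenever tag $j$ covers normal
instance $i$. Select the tags with $y_j\ge\xi/(1+\xi)$. Both bounds follow from
Markov's inequality. If more than $\theta$ tags are selected, keep any $\theta$ of
them. This is enough, since feasibility gives $\theta\ge(1-\rho)o$.
\end{proof}

\subsection{Budgeted Cross Coverage Minimization}

The situation changes when the coverage constraint has to be met as stated.

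\medskip\noindent\textbf{Complexity Results.}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$ and a rational $\rho\in(0,1)$. Consider Minimum $k$-Union,
Densest $k$-Subhypergraph, or BCCM with parameter $\rho$ on one-to-one instances.
\begin{enumerate}
\item[(1)] Unless $\NP\subseteq\QP$, the problem has no polynomial-time
approximation within $2^{\log^{1-\epsilon}N}$.
\item[(2)] Unless $\NP\subseteq\SUBEXP$, it has no polynomial-time approximation
within $N^{1/(\log\log N)^{16}}$.
\end{enumerate}
For BCCM this holds even if the algorithm may exceed the budget $\theta$.
\end{theorem}

Tags are often conjunctions of features. Finding the largest $s$ such that $s$
outliers share $s$ features is the Maximum Balanced Biclique problem.

\begin{corollary}\label{cor:biclique}
Fix $\epsilon>0$. Unless $\NP\subseteq\QP$, Maximum Balanced Biclique on
$N$-vertex bipartite graphs has no polynomial-time approximation within
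$2^{\log^{1-\epsilon}N}$.
\end{corollary}

Section~\ref{sec:consequences} derives both statements from the next theorem.

\begin{theorem}\label{thm:gap}
There is an integer $r=\Theta(\mu^5)$, depending only on $\mu$, with the following
property. Given $\Phi$ and a power of two $B\ge4\mu^3$, a deterministic algorithm
running in time $B^{O(\mu^{10})}$ outputs normal instances and tags, each tag
covering at most $r$ normal instances. With $A=B^2$:
\begin{itemize}
\item[\emph{YES}] If $\Phi$ is satisfiable, some $T$ has $\dens(T)\le(1+1/r)/A$
and $\val(T)\ge BA^{-r}$.
\item[\emph{NO}] Otherwise, for every $\beta\ge1/A$, every $T$ with
$\dens(T)\le\beta$ has $\val(T)\le32\beta^r$.
\end{itemize}
\end{theorem}

\section{Reduction Methods}

This section proves Theorem~\ref{thm:gap}. Degree means total degree unless we
say otherwise. We use the Schwartz--Zippel lemma throughout: a nonzero polynomial
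of degree $D$ vanishes on at most a $D/|H|$ fraction of $H^m$, for any finite
subset $H$ of the field.

We also use the following weak form of the plane-versus-point test. For
$g:\F_q^2\to\F_q$, let $\agr(g)$ be the largest fraction of points on which $g$
agrees with a polynomial of degree at most $M$.

\begin{theorem}[\cite{RS,MR}]\label{thm:ldt}
There is an absolute integer $C\ge1$ such that the following holds. Let $M\ge3$,
$0<\eta\le1/2$, $q\ge(M/\eta)^C$ and $h:\F_q^M\to\F_q$. Suppose that
$\Ex_\Pi\agr(h\circ\Pi)\ge\eta$, where $\Pi:\F_q^2\to\F_q^M$ is a uniformly random
affine map. Then $h$ agrees with some polynomial of degree at most $M$ on at least
an $\eta^C$ fraction of $\F_q^M$.
\end{theorem}

The test is usually stated for nondegenerate planes. The map $\Pi$ is degenerate
with probability at most $1/q$, which is absorbed in $C$.

\medskip\noindent\textbf{Parameters.} Set
\begin{gather*}
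M=7\mu+2,\quad J=10\mu+8,\quad D=M(J+1),\quad
\Delta=(MJ+1)\tbinom{M+3}{3},\quad r=4\Delta,\\
\eta=A^{-r-7},\qquad q=\eta^{-2C-4},\qquad \F=\F_q .
\end{gather*}
Since $q$ is a power of $B$, the field $\F$ has characteristic 2 and contains
$\F_B$. Since $A\ge2^{10}$,
\begin{equation}\label{eq:slack}
M<D\le r\qquad\text{and}\qquad 100\,r^2A^4\le1/\eta .
\end{equation}
The numerical estimates below follow from \eqref{eq:slack}. In particular
$q\ge(M/\eta)^C$.

\subsection{Homogeneous Checks}\label{sec:checks}

We first turn $\Phi$ into random homogeneous linear conditions on one low-degree
polynomial.

Pad the variables of $\Phi$ so that they are numbered $1,\dots,2^\mu-1$. Consider
matrices $Z$ over $\F$ with rows and columns indexed by $0,\dots,2^\mu-1$. Let $V$
be the space defined by $Z_{ij}=Z_{ji}$ and $Z_{ii}=Z_{0i}$ for all $i,j$, and by
\[
Z_{0i}+Z_{0j}+Z_{0l}=Z_{00},\qquad Z_{ij}=0\qquad\text{for every clause }(i,j,l).
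\]

\begin{lemma}\label{lem:rank}
If $\Phi$ is satisfiable, $V$ contains $zz^{\top}$ for a nonzero $0/1$ vector $z$.
Otherwise every nonzero $Z\in V$ has rank at least 2.
\end{lemma}
\begin{proof}
For the first claim, extend a satisfying assignment by $z_0=1$. Conversely, a
symmetric matrix of rank one is a nonzero multiple of $zz^{\top}$ for some
$z\ne0$. The equations $z_i^2=z_0z_i$ give $z_i\in\{0,z_0\}$. Hence $z_0\ne0$, and
we may scale so that $z_0=1$. In each clause an odd number of variables equal 1,
and not all three do. So $z$ satisfies $\Phi$.
\end{proof}

Identify the entries of $Z$ with $u\in\{0,1\}^{2\mu}$. There are at most $8^\mu$
equations. After padding with trivial ones, write them as $\sum_u a(e,u)Z(u)=0$
for $e\in\{0,1\}^{3\mu}$. Let $\tilde a$ and $\tilde Z$ be the multilinear
extensions of $a$ and $Z$.

Write a point of $\F^M$ as $(b,e,u)$, where $e\in\F^{3\mu}$, $u\in\F^{2\mu}$, and
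$b$ has coordinates indexed by $*,0,1,\dots,2\mu$. For a polynomial $Q$ on $\F^M$,
let $Q_j(e,u)$ be its value when $b$ is the $j$-th unit vector. Let
$u^{i\leftarrow c}$ be $u$ with coordinate $i$ set to $c$. Consider the following
identities, where $1\le i\le2\mu$:
\begin{align}
Q(b,e,u)&=\textstyle\sum_j b_jQ_j(e,u),\label{eq:i1}\\
Q_*(e,u)&=Q_*(0,u),\label{eq:i2}\\
Q_*(e,u)&=(1-u_i)Q_*(e,u^{i\leftarrow0})+u_iQ_*(e,u^{i\leftarrow1}),\label{eq:i3}\\
Q_{2\mu}(e,u)&=\tilde a(e,u)Q_*(e,u),\label{eq:i4}\\
Q_{i-1}(e,u)&=Q_i(e,u^{i\leftarrow0})+Q_i(e,u^{i\leftarrow1}),\label{eq:i5}\\
Q_0(e,u)&=0.\label{eq:i6}
\end{align}

As polynomial identities, \eqref{eq:i2} and \eqref{eq:i3} say that
$Q_*=\tilde Z(u)$ for some matrix $Z$. Then \eqref{eq:i4}, \eqref{eq:i5} and
\eqref{eq:i1} determine $Q$ as a linear function of $Z$. Call it $Q^Z$. It has
degree at most $7\mu+1$. The polynomial
$Q^Z_0=\sum_{u\in\{0,1\}^{2\mu}}\tilde a(e,u)Z(u)$ is multilinear in $e$, so
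\eqref{eq:i6} holds exactly when $Z\in V$. Thus the solutions of
\eqref{eq:i1}--\eqref{eq:i6} are exactly the polynomials $Q^Z$ with $Z\in V$.

A \emph{check} $\chi$ consists of independent uniform choices of
\[
(b,e,u)\in\F^M,\qquad v_0\in\F^\mu,\qquad v_1,\dots,v_4\in\F_B^\mu,\qquad
g_1,\dots,g_4\in\F_B .
\]
A polynomial $Q$ \emph{passes} $\chi$ if \eqref{eq:i1}--\eqref{eq:i6} hold at the
point $(b,e,u)$ and
\begin{equation}\label{eq:ranktest}
\textstyle\sum_{i=1}^4 g_i\,Q_*\bigl(0,(v_i,v_0)\bigr)=0 .
\end{equation}
These conditions involve $1+(2\mu+2)+1+4\mu+4\mu+4=J$ evaluations of $Q$. So
$\chi$ determines points $p_1,\dots,p_J\in\F^M$ and a linear subspace
$K_\chi\subseteq\F^J$, and $Q$ passes if and only if
$(Q(p_1),\dots,Q(p_J))\in K_\chi$.

\begin{lemma}\label{lem:outer}
If $\Phi$ is satisfiable, some nonzero $Q$ of degree at most $M$ passes with
probability at least $1/B$. Otherwise every nonzero $Q$ of degree at most $M$
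passes with probability at most $3/A$.
\end{lemma}
\begin{proof}
If $\Phi$ is satisfiable, take $Q=Q^Z$ with $Z=zz^{\top}$ from
Lemma~\ref{lem:rank}. The left side of \eqref{eq:ranktest} is
$\tilde z(v_0)\sum_i g_i\tilde z(v_i)$. For $i\ge1$ we have
$\tilde z(v_i)\in\F_B$, so the sum vanishes with probability at least $1/B$.

Now let $\Phi$ be unsatisfiable. If $Q$ violates one of the polynomial identities,
the difference of its two sides is nonzero and has degree at most $2M$. Then $Q$
passes with probability at most $2M/q\le1/A$. Otherwise $Q=Q^Z$ with $0\ne Z\in V$,
and $Z$ has rank at least 2.

Let $R(v)$ be the multilinear extension of the map that sends a row index to that
row of $Z$. For a subspace $U$ of dimension at most one, some linear functional
vanishes on $U$ but not on every row. Composing it with $R$ gives a nonzero
polynomial of degree at most $\mu$. Hence $\Pr_{v\in\F_B^\mu}[R(v)\in U]\le\mu/B$.

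If $R(v_1),\dots,R(v_4)$ span at most one dimension, then at least three of them
lie in the span of their predecessors, which has dimension at most one. This has
probability at most $4(\mu/B)^3\le B^{-2}$. If two of them are independent, then
$\sum_i g_iR(v_i)=0$ with probability at most $B^{-2}$ over $g$. If this vector is
nonzero, the left side of \eqref{eq:ranktest} is a nonzero multilinear polynomial
in $v_0$. In total $Q$ passes with probability at most $2B^{-2}+\mu/q\le3/A$.
\end{proof}

\subsection{Construction of the Tags}

Let $\mP$ be the space of polynomials in $\tau=(t,s_1,s_2,s_3)$ that have degree at
most $MJ$ in $t$ and degree at most $M$ in $s=(s_1,s_2,s_3)$. It has dimension
$\Delta$, and its members have degree at most $D$. Fix distinct
$t_1,\dots,t_J\in\F$, and define
\[
\mP_\chi=\{P\in\mP:\ (P(t_1,0),\dots,P(t_J,0))\in K_\chi\}.
\]
The normal instances are $\mN=\F^M\times\F$. There is one tag for each outcome of
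the independent uniform choices in Algorithm~\ref{alg:tag}.

\begin{algorithm}[h]
\caption{Sample-Tag}\label{alg:tag}
\begin{algorithmic}[1]
\State choose a check $\chi$, with points $p_1,\dots,p_J$
\State let $\gamma:\F\to\F^M$ be the curve of degree less than $J$ with
$\gamma(t_j)=p_j$ for all $j$
\State choose $\omega_1,\omega_2,\omega_3\in\F^M$ and set
$\Gamma(t,s)=\gamma(t)+s_1\omega_1+s_2\omega_2+s_3\omega_3$
\State choose $\tau_1,\dots,\tau_r\in\F^4$
\State choose $c\in\F^r$ subject to $\sum_i c_iP(\tau_i)=0$ for all
$P\in\mP_\chi$ \label{line:c}
\State \textbf{return} a tag covering
$(\Gamma(\tau_1),c_1),\dots,(\Gamma(\tau_r),c_r)$
\end{algorithmic}
\end{algorithm}

In line~\ref{line:c} we apply a fixed linear surjection from $\F^r$ onto the
solution space to a uniform vector. All outcomes are then equally likely. Their
number $d$ is a power of two with $q^r\le d\le q^{O(r)}$. Since
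$\log q=O(r\log B)$, the field and the whole instance can be constructed in time
$B^{O(r^2)}=B^{O(\mu^{10})}$.

For every $Q$ of degree at most $M$ we have $Q\circ\Gamma\in\mP$, and
\begin{equation}\label{eq:pass}
Q\text{ passes }\chi\iff Q\circ\Gamma\in\mP_\chi .
\end{equation}

\noindent\textbf{Analysis.} We begin with the satisfiable case.

\begin{lemma}\label{lem:yes}
If $\Phi$ is satisfiable, some $T$ has $\dens(T)\le(1+1/r)/A$ and
$\val(T)\ge BA^{-r}$.
\end{lemma}
\begin{proof}
Take $Q$ from Lemma~\ref{lem:outer}. Let $\phi$ be an $\F_2$-linear map from $\F$
onto a space of size $A$, and let $T=\{(x,c):\phi(cQ(x))=0\}$. Since $Q\ne0$,
$\dens(T)\le1/A+M/q\le(1+1/r)/A$.

Suppose that $Q$ passes $\chi$, and fix $\Gamma$ and the $\tau_i$. Consider the
$\F_2$-linear map $c\mapsto\bigl(\phi(c_iQ(\Gamma(\tau_i)))\bigr)_{i\le r}$ on the
solution space of line~\ref{line:c}. By \eqref{eq:pass}, its $r$ outputs sum to
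zero. So its image has size at most $A^{r-1}$, and it vanishes with probability at
least $A^{1-r}$. Hence $\val(T)\ge B^{-1}A^{1-r}=BA^{-r}$.
\end{proof}

For the rest of the section, fix $T$ with $\dens(T)\le\beta$, where
$\beta\ge1/A$. Let $f$ be its indicator. Let $\psi(a)=(-1)^{\mathrm{Tr}(a)}$, with
the trace taken from $\F$ to $\F_2$, and put
\[
\hat f_x(a)=\Ex_{c\in\F}\,f(x,c)\psi(ac).
\]
Then $f(x,c)=\sum_a\hat f_x(a)\psi(ac)$ and $\sum_a\hat f_x(a)^2\le1$. For
$P\in\mP$ and for a polynomial $Q$ on $\F^M$, define
\[
w_\Gamma(P)=\Ex_{\tau\in\F^4}\,\hat f_{\Gamma(\tau)}(P(\tau)),\qquad
W(Q)=\Ex_{x\in\F^M}\,\hat f_x(Q(x)).
\]
Let $\delta=A^{-2}$. We call $P$ \emph{heavy} for $\Gamma$ if
$|w_\Gamma(P)|>\delta$.

\begin{lemma}\label{lem:powers}
Given $\chi$ and $\Gamma$, the probability that the tag is inside $T$ is at most
\[
2A^{-r}+\sum_{P\in\mP_\chi\ \mathrm{heavy}}w_\Gamma(P)^r .
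\]
\end{lemma}
\begin{proof}
Let $\mP'$ be a subspace of $\mP$, and fix points $\tau_1,\dots,\tau_m$. Let
$E:\mP'\to\F^m$ be evaluation at these points. Let $c$ be uniform in the orthogonal
complement of the image of $E$. That complement is $\F$-linear, so
$\Ex_c\,\psi(a\cdot c)$ is 1 if $a$ is in the image of $E$ and 0 otherwise.
Expanding $f$ gives
\[
|\ker E|\cdot\Ex_c\prod_{i\le m}f(\Gamma(\tau_i),c_i)
=\sum_{P\in\mP'}\ \prod_{i\le m}\hat f_{\Gamma(\tau_i)}(P(\tau_i)).
\]
Averaging over independent $\tau_1,\dots,\tau_m$ gives
\begin{equation}\label{eq:powers}
\Ex\Bigl[\,|\ker E|\prod_{i\le m}f(\Gamma(\tau_i),c_i)\Bigr]
=\sum_{P\in\mP'}w_\Gamma(P)^m .
\end{equation}

First take $\mP'=\mP_\chi$ and $m=r$. Since $|\ker E|\ge1$ and $f\ge0$, the
probability in the lemma is at most $\sum_{P\in\mP_\chi}w_\Gamma(P)^r$.

Next take $\mP'=\mP$ and $m=r/2=2\Delta$. Since $f\le1$ and $D^2\le q$,
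\[
\sum_{P\in\mP}w_\Gamma(P)^{r/2}\le\Ex|\ker E|\le1+q^{\Delta}(D/q)^{2\Delta}\le2 .
\]
The terms are nonnegative because $r/2$ is even. So the polynomials that are not
heavy contribute at most $2\delta^{r/2}=2A^{-r}$ to the first sum.
\end{proof}

The next lemma shows that heavy polynomials almost always come from one global
list. We call $\Gamma$ \emph{good} for a list $\mQ$ if every heavy $P\in\mP$ equals
$Q\circ\Gamma$ for some $Q\in\mQ$ with $w_\Gamma(P)^r\le4W(Q)^r$.

\begin{lemma}\label{lem:list}
There is a set $\mQ$ of at most $\eta^{-C-1}$ polynomials of degree at most $M$,
depending only on $T$, with the following property. For every fixed $\chi$, the
map $\Gamma$ is good for $\mQ$ with probability at least $1-2A^{-r}$.
\end{lemma}
\begin{proof}
\emph{The list.} Let $\Lambda(x)=\{a:|\hat f_x(a)|\ge\delta/2\}$. This set has at
most $L=4A^4$ elements. Let $\kappa=\eta^C/2$. Let $\mQ$ consist of all $Q$ of
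degree at most $M$ with $\Pr_x[Q(x)\in\Lambda(x)]\ge\kappa$.

Suppose that $\mQ$ had $m=2L/\kappa\le\eta^{-C-1}$ distinct members. At each $x$,
the size of $\Lambda(x)$ is at least the number of these members with value in
$\Lambda(x)$, minus the number of pairs that agree at $x$. Averaging gives
$L\ge m\kappa-m^2M/q>2L-1$, a contradiction. So $|\mQ|\le\eta^{-C-1}$.

\emph{The remaining values.} Let $\Lambda'(x)=\Lambda(x)\setminus\{Q(x):Q\in\mQ\}$.
For $1\le j\le L$, let $h_j(x)$ be the $j$-th element of $\Lambda'(x)$ if it exists,
and $x_1^{M+1}$ otherwise. A polynomial of degree at most $M$ takes a value in
$\Lambda'(x)$ on less than a $\kappa$ fraction of the points, whether or not it is
in $\mQ$. It therefore agrees with $h_j$ on less than a
$\kappa+(M+1)/q\le\eta^C$ fraction. By Theorem~\ref{thm:ldt},
$\Ex_\Pi\agr(h_j\circ\Pi)<\eta$ for every $j$.

Let $\Gamma_{t,s_1}$ be the affine map $(s_2,s_3)\mapsto\Gamma(t,s)$. For
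$s_1\ne0$ it is uniformly distributed. Put
\[
X(\Gamma)=\Ex_{t,s_1}\sum_{j\le L}\agr(h_j\circ\Gamma_{t,s_1}).
\]
Then $\Ex X\le L(\eta+1/q)\le8A^4\eta$. By Markov's inequality,
\begin{equation}\label{eq:good1}
X(\Gamma)<\delta/4
\end{equation}
except with probability $32A^6\eta\le A^{-r}$.

\emph{Sampling.} Let $\tau=(t,s)$ and $\tau'=(t',s')$. If $s$ and $s'$ are linearly
independent, then $\Gamma(\tau)$ and $\Gamma(\tau')$ are independent and uniform.
This covers all but a $1/q$ fraction of the pairs $(\tau,\tau')$. Since
$|\hat f_x(a)|\le1$, every $Q\in\mQ$ satisfies
$\Ex\,(w_\Gamma(Q\circ\Gamma)-W(Q))^2\le4/q$. By Markov's inequality and a union
bound,
\begin{equation}\label{eq:good2}
|w_\Gamma(Q\circ\Gamma)-W(Q)|\le\delta/r\qquad\text{for all }Q\in\mQ
\end{equation}
except with probability $4r^2A^4|\mQ|/q\le\eta\le A^{-r}$.

\emph{Heavy polynomials.} Assume \eqref{eq:good1} and \eqref{eq:good2}, and let $P$
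be heavy. Then $P(\tau)\in\Lambda(\Gamma(\tau))$ for more than a $\delta/2$
fraction of the points $\tau$. For fixed $t$ and $s_1$, the polynomial $P$ has
degree at most $M$ in $(s_2,s_3)$. So $P(\tau)\in\Lambda'(\Gamma(\tau))$ for at most
an $X(\Gamma)<\delta/4$ fraction. Hence, for some $Q\in\mQ$,
\[
\Pr_\tau\bigl[P(\tau)=Q(\Gamma(\tau))\bigr]>\frac{\delta}{4|\mQ|}\ge\eta^{C+2}>\frac Dq .
\]
This forces $P=Q\circ\Gamma$. By \eqref{eq:good2},
$|W(Q)|\ge(1-1/r)|w_\Gamma(P)|$. Since $r$ is even and $(1-1/r)^r\ge1/4$, the map
$\Gamma$ is good.
\end{proof}

The list may be far too long for a union bound over Lemma~\ref{lem:outer}. We use
its total weight instead.

\begin{lemma}\label{lem:bessel}
$|W(Q)|\le\beta$ for every $Q$, and $\sum_{Q\in\mQ}W(Q)^r\le2\beta^{r-1}$.
\end{lemma}
\begin{proof}
Let $\psi_Q(x,c)=\psi(cQ(x))$. With inner products taken under the uniform measure
on $\mN$, we have $W(Q)=\langle f,\psi_Q\rangle$. This gives the first claim. For
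distinct $Q,Q'\in\mQ$,
\[
\langle\psi_Q,\psi_{Q'}\rangle=\Pr_x[Q(x)=Q'(x)]\le M/q .
\]
So the Gram matrix of these unit vectors has norm at most $1+|\mQ|M/q\le2$. Hence
$\sum_{Q\in\mQ}W(Q)^2\le2\|f\|^2\le2\beta$. Now use
$W(Q)^r\le\beta^{r-2}W(Q)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The YES case is Lemma~\ref{lem:yes}. Let $\Phi$ be unsatisfiable. When $\Gamma$ is
good, distinct heavy members of $\mP_\chi$ come from distinct members of $\mQ$. By
\eqref{eq:pass}, these members pass $\chi$. Lemmas~\ref{lem:powers}
and~\ref{lem:list} therefore give
\[
\val(T)\le2A^{-r}+2A^{-r}+4\sum_{Q\in\mQ}W(Q)^r\,\Pr_\chi[Q\text{ passes }\chi].
\]
The zero polynomial contributes at most $\beta^r$ to the sum. By
Lemmas~\ref{lem:outer} and~\ref{lem:bessel}, the others contribute at most
$(3/A)\cdot2\beta^{r-1}\le6\beta^r$. Since $A^{-r}\le\beta^r$, we obtain
$\val(T)\le32\beta^r$.
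\end{proof}

\section{Hardness of Approximation}\label{sec:consequences}

We use the instances of Theorem~\ref{thm:gap} and put $k=dBA^{-r}$, which is an
integer. We may assume that $\epsilon<1$ and that $\mu$ is large. Let $\nu$ be the
length of $\Phi$, so that $\mu=\Theta(\log\nu)$.

\subsection{Cross Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell\ge1$ be an integer, $\alpha=2^\ell$ and $B=(4\alpha)^{r+1}$. The reduction
runs in time $2^{O(\ell\mu^{15})}$, and $\ell\le\log N=O(\ell\mu^{15})$. Put
$n_0=2n/A$.

In the YES case, some $k$ tags cover at most $n_0$ normal instances. In the NO case,
take $\beta=2\alpha/A$. Any set of at most $\alpha n_0$ normal instances has at most
\[
32(2\alpha)^rA^{-r}d<k/\alpha
\]
tags inside it. So an $\alpha$-approximation for Minimum $k$-Union decides $\Phi$.
So does an $\alpha$-approximation for Densest $k$-Subhypergraph with $|T|=n_0$.

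For BCCM, note that $k/d\le1-\rho$ when $\mu$ is large. Hence there is an integer
$o\ge d$ with $\lfloor\rho o\rfloor=d-k$, and $o=O(d)$. Add $o-d$ tags that cover no
normal instance. Give every tag its own outlier, and set $\theta=o-d+k$. In the YES
case, the new tags together with $k$ suitable old ones are feasible and have cost at
most $n_0$. Any description that ignores at most $\rho o$ outliers contains at least
$k$ old tags, whatever its length. In the NO case it therefore costs more than
$\alpha n_0$.

For (1), take $\ell=\lceil\mu^{16/\epsilon}\rceil$. Then
$\log N\le\ell^{1+\epsilon}$, so $2^{\log^{1-\epsilon}N}\le\alpha$. The total
running time is quasi-polynomial in $\nu$.

For (2), fix any $\zeta>0$ and take $\ell=\lceil\nu^\zeta\rceil$. Then
$\log\log N\ge\zeta\log\nu$, so $\log N/(\log\log N)^{16}\le\ell$ for large $\nu$.
An approximation within $N^{1/(\log\log N)^{16}}$ thus decides $\Phi$ in time
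$2^{O(\nu^{2\zeta})}$. Since $\zeta$ is arbitrary, $\NP\subseteq\SUBEXP$.
\end{proof}

\subsection{Shared Features}

\begin{proof}[Proof of Corollary~\ref{cor:biclique}]
Let $B$ be the least power of two that is at least $\max(4\mu^3,512)$. Then
$A=O(\mu^6)$. For an integer $\ell$, form a bipartite graph with left side
$\mT^{\ell}$ and right side $\mN^{rA\ell}$. Join two tuples if no tag of the first
covers an instance of the second. Put
\[
n_0=\lfloor(1+1/r)n/A\rfloor,\qquad x=k^\ell,\qquad y=(n-n_0)^{rA\ell}.
\]
Replace each left vertex by $y$ twins and each right vertex by $x$ twins. The graph
has $2^{O(\ell\mu^{18})}$ vertices.

In the YES case, take the tuples of tags inside $T$ and the tuples of instances
outside $T$, with all their twins. This is a biclique with at least $xy$ vertices on
each side.

In the NO case, take any biclique. Let $T$ be the set of normal instances covered by
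the tags that occur on its left side. If $\dens(T)\le(1+2/r)/A$, then
$\val(T)\le32e^2A^{-r}\le BA^{-r}/2$. The left side then has at most $2^{-\ell}xy$
vertices. Otherwise $n-|T|\le(n-n_0)(1-1/(rA))$. The right side avoids $T$, so it
has at most $e^{-\ell}xy$ vertices.

The gap is therefore at least $2^\ell$. For $\ell=\lceil\mu^{19/\epsilon}\rceil$ it
exceeds $2^{\log^{1-\epsilon}N}$, and the graph has quasi-polynomial size.
\end{proof}

\section{Conclusion}

Unless $\NP\subseteq\QP$, budgeted outlier explanation stays hard to approximate
within $2^{\log^{1-\epsilon}N}$ after each outlier has been assigned its own single
tag. On these instances the weighted formulation is a minimum cut, and a constant
relative slack in the number of ignored outliers gives a constant-factor
approximation. The hardness thus comes from purity together with an exact coverage
target.

Three questions remain open. The reduction is not of polynomial size, so it does not
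give NP-hardness. The factor is smaller than any fixed power of $N$, so it does not
match the $d^{1/4+\epsilon}$ algorithm of~\cite{CDM}. Finally, our sets have
polylogarithmic size, so the result does not extend to Densest $k$-Subgraph.

\end{document}
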